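\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cost}{\operatorname{cost}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\allowdisplaybreaks

\begin{document}

\title{Tight Bounds and Constructions for\\
Inclusively Disjunct Matrices\\
with Polynomially Many Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inclusively disjunct matrices are pooling designs that allow defective complexes to be recognized quickly in the presence of inhibitors.
Let $r$ be the complex size, $x$ the error-tolerance parameter, and $D$ the larger of the bounds $d$ and $h$ on the numbers of defectives and inhibitors.
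The construction of Mizunuma and Fujiwara uses $O(D^r(D\log n+x))$ rows for $n$ columns and leaves a logarithmic gap.
We close this gap when $n$ is polynomial in $D$.
For fixed $r$ and $K$ and $D+r\le n\le D^K$, the minimum number of rows is $\Theta(\min\{x\binom nr,D^r(D+x)\})$, and it is attained up to a constant factor in expected polynomial time.
We also find the leading constant when $d=h\to\infty$, $r\le5$, $x=o(d)$, and $n=o(d^{3/2})$, or $n\le 4d^2$ if $r\le2$.
The minimum is then $(1+o(1))\min\{x\binom nr,(2d)^{r+1}\}$.
For $r=2$ and $x=1$, inversive planes of order $2d=2^m\ge4$ are exactly optimal.
The gap for fixed $D$ and $n\to\infty$ remains open.
\end{abstract}

\section{Introduction}
In group testing, a few \emph{defective} members of a large population are located by testing pools of items~\cite{Dor43}.
When all pools must be chosen before any outcome is seen, the standard designs are \emph{disjunct matrices}, whose rows are pools and whose columns are items~\cite{KS64,DH06}.

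Two features of molecular screening fall outside the basic model.
A positive outcome may be caused by a \emph{complex} of several items acting together~\cite{Tor99}, and it may be suppressed by an \emph{inhibitor} in the same pool~\cite{FKKM97}.
The \emph{general inhibitor complex model}~\cite{CCH11} allows both and lets the inhibitors act arbitrarily.
For this model, Chang, Chen, and Fu~\cite{CCF10} introduced a condition called \emph{inclusiveness}.
If a disjunct matrix satisfies it, each complex can be classified by counting the outcomes of the pools that contain it.

Mizunuma and Fujiwara~\cite{MF26} showed that such \emph{inclusively disjunct matrices} have asymptotically positive rates.
For $n$ items, complexes of fixed size $r$, and at most $D$ defectives and $D$ inhibitors, their random construction uses $O(D^{r+1}\log n)$ tests.
The known converse is smaller by a factor of order $\log D$.

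We ask how far this construction can be improved when $n$ is bounded by a fixed power of $D$, so that the number of defectives may grow with the population.
For ordinary disjunct matrices, Reed--Solomon codes outperform random designs in this range~\cite{KS64,DVMT02}.
For general $r$, the resulting matrices need not be inclusive.

We determine the order of the optimal number of tests throughout this range, for every fixed $r$ and every error tolerance.
Without errors it is $\min\{\binom nr,D^{r+1}\}$, so the factor $\log n$ can be removed and no further saving of unbounded order is possible.
For equal numbers of defectives and inhibitors, $r\le5$, few errors, and $n=o(D^{3/2})$, we also determine the leading constant.
For $2\le r\le5$, this locates the population size at which it first pays to do anything other than test every $r$-set separately.
The corresponding question for $r=1$ is a conjecture of Erd\H{o}s, Frankl, and F\"uredi~\cite{EFF85} that was settled only recently~\cite{HL26,HZ26}.
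Our results do not improve the limiting rate for fixed $D$ and $n\to\infty$.

Section~\ref{sec:def} gives the definitions and reviews earlier bounds.
Section~\ref{sec:order} determines the order of magnitude, and Section~\ref{sec:const} the leading constant.
Section~\ref{sec:end} discusses what remains open.

\section{Inclusively disjunct matrices}
\label{sec:def}
Let $T$ be a $t\times n$ binary matrix, and write $[n]=\{1,\dots,n\}$.
Let $C_j\subseteq[t]$ be the support of column $j$ and $R_i\subseteq[n]$ the support of row $i$.
We say that row $i$ \emph{contains} $B$ if $B\subseteq R_i$ and that column $j$ \emph{hits} row $i$ if $j\in R_i$.
For disjoint $A,B\subseteq[n]$, put $C_B\coloneqq\bigcap_{j\in B}C_j$ and
\begin{align*}
Y_T(A,B)&\coloneqq\Bigl|C_B\cap\bigcup_{j\in A}C_j\Bigr|,\\
Z_T(A,B)&\coloneqq|C_B|-Y_T(A,B).
\end{align*}
The matrix is \emph{$(d,r;z]$-disjunct} if $Z_T(A,B)\ge z$ whenever $|A|=d$ and $|B|=r$.
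It is \emph{$(h,r;y]$-inclusive} if $Y_T(A,B)\le y$ whenever $|A|=h$ and $|B|=r$.
Following~\cite{MF26}, it is \emph{$(d,h,r;x]$-inclusively disjunct} if it has both properties for some integers $z>0$ and $y\ge0$ with $z-y\ge x$.
Such a matrix handles $d$ defectives, $h$ inhibitors, and $\lfloor(x-1)/2\rfloor$ further errors~\cite{CCF10}.

Throughout, $d,r,x\ge1$, $h\ge0$, $D\coloneqq\max\{d,h\}$, and $n\ge D+r$.
Let $M(n,d,h,r;x]$ be the least number of rows of a $(d,h,r;x]$-inclusively disjunct matrix with $n$ columns.
Taking every $r$-set $x$ times as a row gives $M(n,d,h,r;x]\le x\binom nr$.
We call this the \emph{trivial design}.

For fixed $r$, the inequalities in the proof of~\cite[Th.~III.1]{MF26} give
\begin{equation}
\label{eq:MF}
M(n,d,h,r;x]=O\bigl(D^r(D\log n+x)\bigr).
\end{equation}
The known lower bounds are inherited from disjunct matrices.
They have order $D^{r+1}\log n/\log D$ when $n$ is large compared with $D^2$~\cite{SWZ00,SW04}.
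For smaller $n$, Abdi and Bshouty~\cite{AB16} obtained $\min\{\binom nr,D^{r+1}\}$ up to powers of $\log D$.

We will use one necessary and one sufficient condition.

\begin{lem}
\label{lem:nec}
Let $T$ be $(d,h,r;x]$-inclusively disjunct, let $|B|=r$, and let $A,A'\subseteq[n]\setminus B$ satisfy $|A|\le d$ and $|A'|\le h$.
Then $Y_T(A,B)+Y_T(A',B)\le|C_B|-x$.
\end{lem}
\begin{IEEEproof}
Enlarging $A$ and $A'$ to sizes $d$ and $h$ shows that the two terms are at most $|C_B|-z$ and $y$.
\end{IEEEproof}

\begin{lem}
\label{lem:suf}
Let $w,s,E\ge0$ be integers with $w-(d+h)s-E\ge x$.
Suppose that for each $r$-set $B$ there is $C'_B\subseteq C_B$ with $|C'_B|\ge w$, $|C_B\setminus C'_B|\le E$, and $|C'_B\cap C_j|\le s$ for all $j\notin B$.
Then $T$ is $(d,h,r;x]$-inclusively disjunct.
\end{lem}
\begin{IEEEproof}
Take $z=w-ds$ and $y=hs+E$.
\end{IEEEproof}

For example, a \emph{Steiner system} $S(r+1,k,n)$ is a family of $k$-subsets of $[n]$, called blocks, that contains each $(r+1)$-set exactly once.
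With the blocks as rows, Lemma~\ref{lem:suf} applies with $w=(n-r)/(k-r)$, $s=1$, and $E=0$.
Designs are a classical source of disjunct matrices~\cite{MP88}, and the inclusiveness of several classical constructions was examined in~\cite{CCF10}.
For every prime power $q$ there are an \emph{affine plane} $S(2,q,q^2)$ with $q^2+q$ blocks and an \emph{inversive plane} $S(3,q+1,q^2+1)$ with $q^3+q$ blocks~\cite{BJL99}.
Both have $w=q+1$.

These examples only reach $r\le2$ and $n=O(D^2)$.
Concatenated Reed--Solomon codes give ordinary disjunct matrices with $O(D^{r+1})$ rows for all fixed $r$ and polynomial $n$~\cite{KS64,DVMT02}.
However, when several members of $B$ share a code symbol, many additional rows contain $B$, and one inhibitor may hit all of them.
To our knowledge, no bound of smaller order than~\eqref{eq:MF}, other than the trivial design, was available for general $r$.
The next section gives one and shows that it is optimal.

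\section{Tight bounds and construction}
\label{sec:order}
Our first theorem bounds $M$ from both sides.

\begin{thm}
\label{thm:order}
For each $r\ge1$ there are positive constants $c_1$ and $c_2$, depending only on $r$, with the following property.
If $D\ge2$ and $K\coloneqq\log n/\log D$, then
\begin{align*}
M(n,d,h,r;x]&\ge c_1\min\Bigl\{x\tbinom nr,\;D^r(D+x)\Bigr\},\\
M(n,d,h,r;x]&\le c_2K^{(r+1)^2}D^r(D+x).
\end{align*}
Consequently, for fixed $r$ and bounded $K$,
\[
M(n,d,h,r;x]=\Theta\Bigl(\min\Bigl\{x\tbinom nr,\;D^r(D+x)\Bigr\}\Bigr).
\]
\end{thm}

For $x\le D$ and fixed $K\ge1+1/r$, the best rate $(\log_2n)/t$ thus has order $(\log D)/D^{r+1}$.
This is the order of the upper bound on the rate in~\cite{MF26}, and it exceeds that of the construction there by a factor of $\log D$.
For $x\le D$, the improvement on~\eqref{eq:MF} remains unbounded as long as $K=o((\log D)^{1/(r^2+2r)})$.

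The construction needs two standard tools.

\begin{lem}[B\'ezout's theorem, see~\cite{Ful98}]
\label{lem:bez}
Let $F_0,\dots,F_r$ be polynomials of degree $\Delta$ in $r+1$ variables over a field.
If their homogeneous parts of degree $\Delta$ have no common nonzero zero over the algebraic closure, then $F_0,\dots,F_r$ have at most $\Delta^{r+1}$ common zeros.
\end{lem}

Indeed, the projective zero set misses the hyperplane at infinity and is therefore finite, so B\'ezout's bound applies.

\begin{lem}[{\cite[Lem.~2.3]{BR94}}]
\label{lem:BR}
Let $\Delta\ge4$ be even, and let $X$ be a sum of $\Delta$-wise independent random variables with values in $[0,1]$.
If $X$ has mean $\mu$, then for $b>0$,
\[
\Pr[|X-\mu|\ge b]\le8\Bigl(\frac{\Delta\mu+\Delta^2}{b^2}\Bigr)^{\Delta/2}.
\]
\end{lem}

Each column will be a hypersurface in $\F_q^{r+1}$.
Hypersurfaces with bounded $(r+1)$-wise intersections are familiar from the Zarankiewicz problem, where they have been obtained from norms~\cite{KRS96} and from random polynomials~\cite{BBK13,Buk15,Con22}.
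Here every $r$-wise intersection must also be large.
We borrow both devices and give them separate tasks.
A norm form as the leading term bounds the $(r+1)$-wise intersections, whatever the lower terms are.
Random lower terms then make all $r$-wise intersections large.

For lower bounds, let each row share one unit equally among the $r$-sets it contains, and put
\[
\cost(B)\coloneqq\sum_{i\in C_B}\binom{|R_i|}{r}^{-1}.
\]
The costs of all $r$-sets add up to the number of rows with $|R_i|\ge r$.
Hence
\begin{equation}
\label{eq:cost}
t\ge\binom nr\min_{|B|=r}\cost(B).
\end{equation}
When $B$ is fixed, $u$ denotes the number of rows with $R_i=B$, and $I$ denotes the set of the other rows in $C_B$.
For $i\in I$, put $\kappa_i\coloneqq|R_i|-r\ge1$.
The lower bound below refines the argument of~\cite{AB16}, which treats light and heavy rows separately.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:order}]
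We begin with the upper bound.
Set
\[
\Delta\coloneqq2\lceil rK\rceil+8,\qquad s\coloneqq\Delta^{r+1},
\]
and choose a prime $q$ with $6Ds\le q\le12Ds$.
There are at least $q^\Delta/(2\Delta)$ monic irreducible polynomials of degree $\Delta$ over $\F_q$~\cite[Ch.~19]{Sho09}, and this number is at least $q^{\Delta-1}\ge D^K=n$.
Fix distinct ones $P_1,\dots,P_n$.
For $v=(v_0,\dots,v_r)$, define
\begin{equation}
\label{eq:H}
H_j(v)\coloneqq\prod_{\alpha:\,P_j(\alpha)=0}(v_0+v_1\alpha+\dots+v_r\alpha^r),
\end{equation}
where $\alpha$ runs over the $\Delta$ roots in the algebraic closure.
This form has degree $\Delta$, and its coefficients lie in $\F_q$ because they are symmetric in the roots.

Let $L_1,\dots,L_n$ be independent and uniformly random polynomials in $v$ over $\F_q$ of total degree at most $\Delta-1$.
Index the rows of $T$ by $\F_q^{r+1}$ and set
\[
C_j\coloneqq\{v\in\F_q^{r+1}:H_j(v)+L_j(v)=0\}.
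\]

Suppose that $r+1$ of the forms $H_j$ vanish at a point $v$ over the algebraic closure.
Distinct $P_j$ have no common root, so $v_0+v_1\xi+\dots+v_r\xi^r$ has $r+1$ distinct roots as a polynomial in $\xi$.
Hence $v=0$.
By Lemma~\ref{lem:bez}, every $(r+1)$-set is contained in at most $s$ rows, for every choice of the $L_j$.

Now fix an $r$-set $B$.
Given $\Delta$ distinct points of $\F_q^{r+1}$ and a chosen one among them, some product of $\Delta-1$ affine functions vanishes at all the points except the chosen one.
So the evaluation map from polynomials of degree at most $\Delta-1$ to their values at these points is linear and surjective.
The values of each $L_j$ at the points are therefore independent and uniform.
It follows that the events $v\in C_B$ are $\Delta$-wise independent, each with probability $q^{-r}$, and that $|C_B|$ has mean $q$.
Since $\Delta\le q$ and $8\Delta/q\le1/(2D)$, Lemma~\ref{lem:BR} gives
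\begin{align*}
\Pr[|C_B|\le q/2]&\le8(8\Delta/q)^{\Delta/2}\\
&\le8(2D)^{-rK-4}\le\frac1{2n^r}.
\end{align*}
With probability at least $1/2$, all $r$-sets thus have $|C_B|>q/2$.

In that event, Lemma~\ref{lem:suf} with $E=0$ shows that $T$ is $(d,h,r;D]$-inclusively disjunct, because $q/2-2Ds\ge D$.
Repeating each row $\lceil x/D\rceil$ times multiplies $Z_T$ and $Y_T$ by that number.
The result is $(d,h,r;x]$-inclusively disjunct.
As $\Delta\le12rK$, its number of rows is
\[
\lceil x/D\rceil q^{r+1}\le12^{r+1}(12rK)^{(r+1)^2}D^r(D+x).
\]

For the lower bound, let $T$ be any $(d,h,r;x]$-inclusively disjunct matrix and fix an $r$-set $B$.
If $u>x/2$, then $\cost(B)>x/2$.
Assume $u\le x/2$, so that $x-u\ge\max\{1,x/2\}$.
By Lemma~\ref{lem:nec}, any set of at most $D$ columns outside $B$ misses at least $x-u$ rows of $I$.

Put $b\coloneqq\lceil D/2\rceil$.
Any set of at most $b$ columns outside $B$ misses at least
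\[
x-u+\lfloor D/2\rfloor\ge(D+x)/4
\]
rows of $I$.
Otherwise, we could add one column for each of up to $\lfloor D/2\rfloor$ missed rows and leave fewer than $x-u$ rows missed.
Draw the $b$ columns independently and uniformly from $[n]\setminus B$.
Taking expectations and using $e^{-\xi}\le r!\,\xi^{-r}$ for $\xi>0$, we get
\[
\frac{D+x}4\le\sum_{i\in I}e^{-b\kappa_i/(n-r)}\le\frac{r!\,(n-r)^r}{b^r}\sum_{i\in I}\kappa_i^{-r}.
\]
Since $\binom{r+\kappa_i}r\le(r+1)\kappa_i^r$ and $(n-r)^r\le r!\binom nr$, this implies
\[
\cost(B)\ge\frac{D^r(D+x)}{2^{r+2}\,r!\,(r+1)!}\binom nr^{-1}.
\]
The lower bound follows from~\eqref{eq:cost}.
The last assertion follows by also using the trivial design.
\end{IEEEproof}

The proof gives the Las Vegas algorithm in Fig.~\ref{fig:LV}.
Its loop runs at most twice in expectation, and only $r$-sets have to be checked.
For fixed $r$ and bounded $K$, the expected running time is polynomial in $D+x$.
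The algorithms of~\cite{MF26} inspect all pairs $(A,B)$ with $|A|=D$, so their running-time bounds are polynomial only for bounded $D$.

\begin{figure}[t]
\hrule\smallskip
\begin{algorithmic}[1]
\REQUIRE $n,d,h,r,x$ with $D\ge2$
\ENSURE a $(d,h,r;x]$-inclusively disjunct matrix with $n$ columns
\STATE Choose $\Delta$, $q$, and $H_1,\dots,H_n$ as in the proof of Theorem~\ref{thm:order}
\REPEAT
\STATE Draw $L_1,\dots,L_n$ of degree at most $\Delta-1$
\STATE Let $C_j$ be the zero set of $H_j+L_j$ in $\F_q^{r+1}$
\UNTIL{$|C_B|>q/2$ for every $r$-set $B$}
\RETURN the matrix, each row taken $\lceil x/D\rceil$ times
\end{algorithmic}
\smallskip\hrule
\caption{A Las Vegas construction from hypersurfaces.}
\label{fig:LV}
\end{figure}

\section{Leading constant}
\label{sec:const}
We now sharpen Theorem~\ref{thm:order} for $d=h$, the case to which the construction of~\cite{MF26} is reduced.

\begin{thm}
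\label{thm:const}
Fix $r\le5$, and let $d\to\infty$ with $x=o(d)$.
Assume that $n\le4d^2$ if $r\le2$, and that $n=o(d^{3/2})$ if $r\ge3$.
Then
\[
M(n,d,d,r;x]=(1+o(1))\min\Bigl\{x\tbinom nr,\;(2d)^{r+1}\Bigr\}.
\]
The lower bound holds without the restrictions on $n$.
\end{thm}

The lower bound comes from an exact inequality.
For real $k$, write $\binom kr=k(k-1)\cdots(k-r+1)/r!$.

\begin{thm}
\label{thm:exact}
Suppose that $r\le5$ and $d\ge50$, or that $r\le2$ and $d\ge2$.
Put $\lambda\coloneqq2d+1$ and $k\coloneqq r+(n-r)/\lambda$.
Then
\begin{equation}
\label{eq:exact}
M(n,d,d,r;x]\ge\binom nr\min\Bigl\{x,\;\lambda\Big/\binom kr\Bigr\}.
\end{equation}
If $x=1$ and $\lambda<\binom kr$, the matrices attaining this bound are exactly those whose rows form a Steiner system $S(r+1,k,n)$.
\end{thm}

For $r=x=1$, a stronger bound follows from the theorem of Hu and Zhang~\cite{HZ26} that a $2d$-disjunct matrix with more columns than rows has at least $(2d+1)^2$ rows.
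Their proof bounds the square of a covering number by a sum of reciprocal densities, which resembles our cost.
The analogous inequality with exponents $r+1$ and $r$ is false for $r\ge2$.
Three points covered by their three pairs have density $2/3$ each and covering number $2$, but $3(3/2)^r<2^{r+1}$.

We use inclusiveness instead.
By Lemma~\ref{lem:nec}, no $d$ columns can hit even half of $C_B$, and a greedy choice of columns wastes little before the halfway point.
The following lemma quantifies the waste.
For positive integers $a$ and $g$, put $\gamma\coloneqq1+1/r$ and
\[
\omega_g\coloneqq\max\bigl\{0,\min\{1,2a/g-1\}\bigr\},\qquad W_a\coloneqq\sum_{g\ge1}\omega_g^\gamma.
\]

\begin{lem}
\label{lem:num}
Under the hypotheses of Theorem~\ref{thm:exact}, we have $W_a\le\sigma_a^\gamma$, where $\sigma_a\coloneqq(2ad+1)/(2d+1)$.
The inequality is strict for $a\ge2$.
\end{lem}
\begin{IEEEproof}
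Both sides equal $1$ for $a=1$.
In general,
\[
W_a\le\sum_g\omega_g=2a\sum_{g=a+1}^{2a}\frac1g<2a\ln2<1.39a.
\]
As $\gamma$ grows, $W_a$ does not increase and $\sigma_a^\gamma$ does not decrease, so it suffices to treat the least $\gamma$ in each case.

If $r\le5$ and $d\ge50$, take $\gamma=6/5$ and note that $\sigma_a>0.99a$.
For $a\ge6$, we have $(0.99a)^{6/5}>1.41a$.
For the remaining values,
\begin{align*}
W_2&=2+3^{-6/5}<2.268<1.98^{6/5},\\
W_3&=3+2^{-6/5}+5^{-6/5}<3.59<2.97^{6/5},\\
W_4&\le4+\tfrac35+\tfrac13+\tfrac17<5.08<3.96^{6/5},\\
W_5&\le5+\tfrac23+\tfrac37+\tfrac14+\tfrac19<6.46<4.95^{6/5}.
\end{align*}
If $r\le2$ and $d\ge2$, take $\gamma=3/2$ and note that $\sigma_a\ge(4a+1)/5$.
Then $W_2<2.2<1.8^{3/2}$.
The ratio $((4a+1)/5)^{3/2}/a$ increases with $a\ge1$ and exceeds $1.39$ at $a=3$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
Fix an $r$-set $B$ in a $(d,d,r;x]$-inclusively disjunct matrix $T$.
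If $u\ge x$, then $\cost(B)\ge x$.
Assume $u<x$.
By~\eqref{eq:cost}, it suffices to show that $\cost(B)\ge\lambda/\binom kr$.
Lemma~\ref{lem:nec} with $A'=A$ gives
\begin{equation}
\label{eq:half}
2Y_T(A,B)\le|I|-1
\end{equation}
for every $A\subseteq[n]\setminus B$ with $|A|\le d$.

Choose columns outside $B$ one at a time, each hitting as many new rows of $I$ as possible, until all of $I$ is hit.
Let $g_1\ge g_2\ge\cdots$ be the numbers of new rows.
By~\eqref{eq:half}, there are more than $d$ steps.
If row $i$ is first hit in step $j$, its \emph{level} is $\ell_i\coloneqq g_j$.
Put $a\coloneqq g_d$, and let $A$ consist of the first $d$ columns chosen.
Then
\begin{align*}
Y_T(A,B)&=ad+\sum_{j\ge1}\max\{0,g_j-a\}\\
&=ad+\sum_{i\in I}\max\{0,1-a/\ell_i\}.
\end{align*}
Substituting this in~\eqref{eq:half} and using $1-2\max\{0,1-a/g\}\le\omega_g$ yields
\begin{equation}
\label{eq:S}
S\coloneqq\sum_{i\in I}\omega_{\ell_i}\ge2ad+1.
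\end{equation}

Just before the first step with $g_j\le g$, the rows not yet hit are exactly those of level at most $g$.
By the greedy rule, no column outside $B$ hits more than $g$ of them.
Hence $\sum_{i:\,\ell_i\le g}\kappa_i\le g(n-r)$.
The sequence $\omega_g$ is nonincreasing and eventually zero, so summation by parts gives
\begin{align}
\sum_{i\in I}\omega_{\ell_i}^\gamma\kappa_i
&=\sum_{g\ge1}(\omega_g^\gamma-\omega_{g+1}^\gamma)\sum_{i:\,\ell_i\le g}\kappa_i\notag\\
&\le(n-r)W_a.\label{eq:abel}
\end{align}

Put $\kappa\coloneqq k-r=(n-r)/\lambda$ and
\[
\theta\coloneqq\frac1r\sum_{j=1}^r\frac{\kappa}{\kappa+j}\in(0,1),\qquad
\beta_i\coloneqq1-\theta+\theta\frac{\kappa_i}{\kappa}.
\]
By the inequality of arithmetic and geometric means,
\[
\binom{r+\kappa_i}r\Big/\binom kr=\prod_{j=1}^r\frac{\kappa_i+j}{\kappa+j}\le\beta_i^r.
\]
Thus $\binom kr\cost(B)\ge\sum_{i\in I}\beta_i^{-r}$.

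Write $\sigma\coloneqq S/\lambda$, so that $\sigma\ge\sigma_a\ge1$ by~\eqref{eq:S}.
From~\eqref{eq:abel}, the bound $\omega_g^\gamma\le\omega_g$, and Lemma~\ref{lem:num},
\begin{equation}
\label{eq:mix}
\sum_{i\in I}\omega_{\ell_i}^\gamma\beta_i\le\lambda\bigl((1-\theta)\sigma+\theta W_a\bigr)\le\lambda\sigma^\gamma.
\end{equation}
H\"older's inequality, applied to the set $I^+$ of rows with $\omega_{\ell_i}>0$, now gives
\[
\sum_{i\in I^+}\beta_i^{-r}\ge\frac{S^{r+1}}{\bigl(\sum_{i\in I^+}\omega_{\ell_i}^\gamma\beta_i\bigr)^r}\ge\frac{(\lambda\sigma)^{r+1}}{\lambda^r\sigma^{r+1}}=\lambda.
\]
This proves~\eqref{eq:exact}.

Suppose that $x=1$, $\lambda<\binom kr$, and $T$ attains the bound.
Then every row has at least $r$ ones, and every $B$ has cost exactly $\lambda/\binom kr<1$.
So $u=0$, $I=I^+$, and all the inequalities above are equalities.
Equality in~\eqref{eq:mix} forces $a=1$, $\sigma=1$, and equality in~\eqref{eq:abel}.
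Therefore $I$ consists of $\lambda$ rows of level $1$, and the sets $R_i\setminus B$ partition $[n]\setminus B$.
Equality in H\"older's inequality makes their sizes equal.
As this holds for all $B$, the rows form an $S(r+1,k,n)$.
Conversely, such a system has $\lambda\binom nr/\binom kr$ blocks and is $(d,d,r;1]$-inclusively disjunct by Lemma~\ref{lem:suf}.
\end{IEEEproof}

\begin{cor}
\label{cor:inv}
If $q\ge4$ is a power of two, then
\[
M(q^2+1,q/2,q/2,2;1]=q^3+q,
\]
and the optimal matrices are exactly the inversive planes of order $q$.
\end{cor}
\begin{IEEEproof}
Apply Theorem~\ref{thm:exact} with $\lambda=k=q+1$.
\end{IEEEproof}

For $r\ge3$, we do not know Steiner systems with the large blocks that Theorem~\ref{thm:const} would require, so we build a substitute.
The starting point is the classical design whose blocks are graphs of polynomials of degree at most $r$~\cite{Bus52}.
It misses every $r$-set having two points with the same abscissa.
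We add rows for these sets, using independent random labels so that few of the added rows contain any other given $r$-set.
This construction works for all $r$, $d$, and $h$.

\begin{prop}
\label{prop:patch}
For each $r$ there is a constant $c_3$ with the following property.
Let $q$ be a prime and $m$ an integer with $1\le m\le\sqrt q$.
If $n\le mq$ and
\[
d+h+x+c_3(m^2+\log_2q)\le q,
\]
then $M(n,d,h,r;x]\le q^{r+1}+c_3m^2q^r$.
\end{prop}
\begin{IEEEproof}
All implied constants depend only on $r$.
Deleting columns preserves the required property, so we may index the columns by $\F_q\times[m]$.
The sets $\{\xi\}\times[m]$ are called \emph{fibers}.
A \emph{core} is a set of at most $r$ columns that meets no fiber in exactly one column.
The empty set is a core.

For any set $B$ of at most $r$ columns, the number of cores $P$ with $|P\setminus B|=\nu$ is
\begin{equation}
\label{eq:cores}
O\bigl(q^{\lfloor\nu/2\rfloor}m^\nu\bigr).
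\end{equation}
Indeed, $P$ meets at most $\lfloor\nu/2\rfloor$ fibers that avoid $B$.
Once these are chosen, there are at most $2^r$ choices for $P\cap B$ and at most $2rm$ for each element of $P\setminus B$.

For each core $P$, label the columns of each fiber by a uniformly random injection into $\F_q$, independently for all cores and fibers.
Write $\eta_P(j)$ for the label of column $j$.
For each $P$ and each polynomial $f\in\F_q[\xi]$ of degree at most $r-|P|$, create a row $R(P,f)$.
It consists of $P$ together with all columns $j=(\xi,\zeta)$ whose fiber avoids $P$ and which satisfy $\eta_P(j)=f(\xi)$.
By~\eqref{eq:cores} with $B=\emptyset$, the number of rows is
\[
q^{r+1}+\sum_{\nu=2}^rO\bigl(q^{r+1}(m/\sqrt q)^\nu\bigr)=q^{r+1}+O(m^2q^r).
\]

Fix an $r$-set $B$.
A row $R(P,f)$ can contain $B$ only if the elements of $B\setminus P$ lie in distinct fibers that avoid $P$.
Exactly one core $P\subseteq B$ has this property, namely the set $P_B$ of elements of $B$ that share a fiber with another element of $B$.

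Let $C'_B$ be the set of rows $R(P_B,f)$ containing $B$.
Containing $B$ prescribes $r-|P_B|$ values of $f$ at distinct points, so $|C'_B|=q$.
A column outside $B$ hits none of these rows if its fiber meets $B$.
Otherwise it prescribes one more value of $f$ and hits exactly one of them.

Every other row in $C_B$ comes from a core $P$ with $\nu\coloneqq|P\setminus B|\ge1$ for which $B\setminus P$ lies in distinct fibers avoiding $P$.
The $r-|P|+\nu$ elements of $B\setminus P$ then have independent uniform labels.
At most one polynomial of degree at most $r-|P|$ fits these labels, and one does with probability $q^{1-\nu}$.
Thus $|C_B\setminus C'_B|$ is a sum of independent indicator variables, one for each such core.
By~\eqref{eq:cores}, its mean $\mu$ satisfies
\[
\mu=\sum_{\nu=1}^rO\bigl(q^{1-\nu+\lfloor\nu/2\rfloor}m^\nu\bigr)=O(m^2).
\]

Such a sum reaches a value $E\ge6\mu$ with probability at most $2^{-E}$~\cite[Th.~4.4]{MU17}.
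There are fewer than $q^{2r}$ sets $B$.
So for some integer $E=O(m^2+\log_2q)$ and some choice of labels, $|C_B\setminus C'_B|\le E$ holds for all $B$.
Lemma~\ref{lem:suf} with $w=q$ and $s=1$ finishes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:const}]
Apply Theorem~\ref{thm:exact}.
If $\lambda/\binom kr\ge x$, it gives the lower bound $x\binom nr$.
Otherwise $\binom kr>\lambda/x\to\infty$, so $k\to\infty$, and the bound is at least
\[
\lambda\Bigl(\frac{n-r}k\Bigr)^r=\lambda^{r+1}\Bigl(1-\frac rk\Bigr)^r=(1+o(1))(2d)^{r+1}.
\]

In view of the trivial design, it remains to construct a matrix with $(1+o(1))(2d)^{r+1}$ rows.
For $r\le2$, let $q$ be the least prime not less than $2d+x$, and keep $n$ columns of an affine plane ($r=1$) or an inversive plane ($r=2$) of order $q$.
For $r\ge3$, put $m\coloneqq\lceil n/(2d)\rceil=o(\sqrt d)$.
Apply Proposition~\ref{prop:patch} with the least prime $q\ge2d+x+c_3(m^2+\log_2(4d))$.
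In both cases $q=(2+o(1))d$ by the prime number theorem.
\end{IEEEproof}

\begin{cor}
\label{cor:thr}
Fix $r$ with $2\le r\le5$.
As $d\to\infty$, the least $n$ for which $M(n,d,d,r;1]<\binom nr$ is
\[
(1+o(1))\,(r!)^{1/r}(2d)^{1+1/r}.
\]
\end{cor}
\begin{IEEEproof}
By~\eqref{eq:exact}, the strict inequality requires $\binom kr>\lambda$.
Then $k>(r!\,\lambda)^{1/r}$, and $n=r+\lambda(k-r)$ is at least the stated value.
Conversely, for fixed $\varepsilon>0$, take $n=\lceil(1+\varepsilon)(r!)^{1/r}(2d)^{1+1/r}\rceil$.
Theorem~\ref{thm:const} applies and gives fewer than $\binom nr$ rows for large $d$.
\end{IEEEproof}

\section{Concluding remarks}
\label{sec:end}
For fixed $r$ and $n$ polynomial in $D$, the minimum number of rows of an inclusively disjunct matrix is now known up to a constant factor.
The lower bound in Theorem~\ref{thm:order} uses only that any $D$ columns outside $B$ miss at least $x$ rows of $C_B$, so it also holds for $(D,r;x]$-disjunct matrices.
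In this range, inclusiveness therefore costs no more than a constant factor.

The factor $K^{(r+1)^2}$ in our upper bound has not been optimized.
A bound linear in $K$, valid for all $n$, would close the gap of~\cite{MF26} for fixed $D$ as well.
Our construction does not achieve this.

Some restriction on $r$ is necessary in Theorem~\ref{thm:exact}.
Fix $d$, and take $n=r^3$ and $x=1$.
As $r\to\infty$, the right side of~\eqref{eq:exact} is at least $(2d+1-o(1))^r$.
The random construction of~\cite{MF26} with density $p=1-2^{-0.9/d}$ needs only $O(p^{-r}r\log r)$ rows, and $1/p<2d+1$.
We do not know whether Theorem~\ref{thm:const} holds for each fixed $r\ge6$ as $d\to\infty$.
Its upper bound does, by Proposition~\ref{prop:patch}, but Lemma~\ref{lem:num} fails for $r=6$ and $a=2$.

\begin{thebibliography}{99}
\bibitem{Dor43} R. Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, pp.~436--440, 1943.
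\bibitem{KS64} W. H. Kautz and R. C. Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~10, pp.~363--377, 1964.
\bibitem{DH06} D.-Z. Du and F. K. Hwang, \emph{Pooling Designs and Nonadaptive Group Testing}. World Scientific, 2006.
\bibitem{Tor99} D. C. Torney, ``Sets pooling designs,'' \emph{Ann. Comb.}, vol.~3, pp.~95--101, 1999.
\bibitem{FKKM97} M. Farach, S. Kannan, E. Knill, and S. Muthukrishnan, ``Group testing problems with sequences in experimental molecular biology,'' in \emph{Proc. Compression and Complexity of Sequences}, 1997, pp.~357--367.
\bibitem{CCH11} F. H. Chang, H. Chang, and F. K. Hwang, ``Pooling designs for clone library screening in the inhibitor complex model,'' \emph{J. Comb. Optim.}, vol.~22, pp.~145--152, 2011.
\bibitem{CCF10} H. Chang, H.-B. Chen, and H.-L. Fu, ``Identification and classification problems on pooling designs for inhibitor models,'' \emph{J. Comput. Biol.}, vol.~17, pp.~927--941, 2010.
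\bibitem{MF26} Y. Mizunuma and Y. Fujiwara, ``Asymptotic rate bounds and constructions for the inclusive variant of disjunct matrices,'' arXiv:2601.09362, 2026.
\bibitem{DVMT02} A. D'yachkov, P. Vilenkin, A. Macula, and D. Torney, ``Families of finite sets in which no intersection of $\ell$ sets is covered by the union of $s$ others,'' \emph{J. Combin. Theory Ser. A}, vol.~99, pp.~195--218, 2002.
\bibitem{EFF85} P. Erd\H{o}s, P. Frankl, and Z. F\"uredi, ``Families of finite sets in which no set is covered by the union of $r$ others,'' \emph{Israel J. Math.}, vol.~51, pp.~79--89, 1985.
\bibitem{HL26} X. Huang and H. Liu, ``The asymptotic Erd\H{o}s--Frankl--F\"uredi cover-free conjecture,'' arXiv:2610.22021, 2026.
\bibitem{HZ26} Y. Hu and L. Zhang, ``A proof of the strong Erd\H{o}s--Frankl--F\"uredi cover-free conjecture,'' arXiv:2610.24442, 2026.
\bibitem{SWZ00} D. R. Stinson, R. Wei, and L. Zhu, ``Some new bounds for cover-free families,'' \emph{J. Combin. Theory Ser. A}, vol.~90, pp.~224--234, 2000.
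\bibitem{SW04} D. R. Stinson and R. Wei, ``Generalized cover-free families,'' \emph{Discrete Math.}, vol.~279, pp.~463--477, 2004.
\bibitem{AB16} A. Z. Abdi and N. H. Bshouty, ``Lower bounds for cover-free families,'' \emph{Electron. J. Combin.}, vol.~23, no.~2, P2.45, 2016.
\bibitem{MP88} C. J. Mitchell and F. C. Piper, ``Key storage in secure networks,'' \emph{Discrete Appl. Math.}, vol.~21, pp.~215--228, 1988.
\bibitem{BJL99} T. Beth, D. Jungnickel, and H. Lenz, \emph{Design Theory}, 2nd~ed. Cambridge Univ. Press, 1999.
\bibitem{Ful98} W. Fulton, \emph{Intersection Theory}, 2nd~ed. Springer, 1998.
\bibitem{BR94} M. Bellare and J. Rompel, ``Randomness-efficient oblivious sampling,'' in \emph{Proc. 35th IEEE Symp. Found. Comput. Sci.}, 1994, pp.~276--287.
\bibitem{KRS96} J. Koll\'ar, L. R\'onyai, and T. Szab\'o, ``Norm-graphs and bipartite Tur\'an numbers,'' \emph{Combinatorica}, vol.~16, pp.~399--406, 1996.
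\bibitem{BBK13} P. Blagojevi\'c, B. Bukh, and R. Karasev, ``Tur\'an numbers for $K_{s,t}$-free graphs: Topological obstructions and algebraic constructions,'' \emph{Israel J. Math.}, vol.~197, pp.~199--214, 2013.
\bibitem{Buk15} B. Bukh, ``Random algebraic construction of extremal graphs,'' \emph{Bull. Lond. Math. Soc.}, vol.~47, pp.~939--945, 2015.
\bibitem{Con22} D. Conlon, ``Some remarks on the Zarankiewicz problem,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol.~173, pp.~155--161, 2022.
\bibitem{Sho09} V. Shoup, \emph{A Computational Introduction to Number Theory and Algebra}, 2nd~ed. Cambridge Univ. Press, 2009.
\bibitem{Bus52} K. A. Bush, ``Orthogonal arrays of index unity,'' \emph{Ann. Math. Statist.}, vol.~23, pp.~426--434, 1952.
\bibitem{MU17} M. Mitzenmacher and E. Upfal, \emph{Probability and Computing}, 2nd~ed. Cambridge Univ. Press, 2017.
\end{thebibliography}

\end{document}
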